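# Near-Optimal Locality-Sensitive Hashing in Polynomial Time via Smoothed Codewords

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing (LSH) is a standard tool for similarity search. Ball carving and cross-polytope hashing approach the best known exponents for Euclidean distance and cosine similarity, but they need time exponential in $1/\epsilon$ to come within $\epsilon$ of them. Andoni, Indyk, Laarhoven, Razenshteyn and Schmidt showed that exponentially many hash cells are unavoidable. They left open whether a hash of this quality can be evaluated without enumerating its cells. We show that it can. Using an overlap argument, we prove that any decoder that recovers a codeword from smoothing noise has a certified collision probability, whatever the shape of its cells. With polar codes, this gives hash functions that are sampled and evaluated in time $d\cdot\mathrm{poly}(1/\epsilon)$ in dimension $d$. Their exponent is within $\epsilon$ of the cross-polytope limit for cosine similarity, and within $\epsilon$ of the optimal value $1/c^p$ for $c$-approximate search in $\ell_p$, for every $0<p\le2$.

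## 1 Introduction

Nearest-neighbor classification, retrieval and clustering all require finding similar vectors in a large collection. LSH [16] does this with a random function $h$ under which near pairs collide with probability at least $q_1$ and far pairs with probability at most $q_2$. A search among $N$ points then uses about $N^\rho$ hash evaluations, where $\rho=\ln(1/q_1)/\ln(1/q_2)$. A good family needs both a small exponent and fast evaluation, which leads to the problem

$$
\min_h\ \frac{\ln(1/q_1)}{\ln(1/q_2)}\qquad\text{s.t.}\qquad h\text{ can be evaluated in time }T. \tag{1}
$$

Much is known when time is unrestricted. For Euclidean distance with approximation factor $c$, the optimal exponent in high dimension is $1/c^2$ [2, 21]. For cosine similarity with near threshold $\alpha_1$ and far threshold $\alpha_2$, cross-polytope hashing [3] approaches

$$
\frac{\psi(\alpha_1)}{\psi(\alpha_2)},\qquad\text{where}\quad\psi(\alpha)=\frac{1-\alpha}{1+\alpha}.
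$$

This value is optimal for $\alpha_2=0$.

The convergence is very slow. A cross-polytope hash with $M$ cells exceeds its limit by $O(\log\log M/\log M)$, and it inspects every cell. Andoni et al. [3] proved that this relation between the exponent and the number of cells is essentially the best possible. They concluded that a significant improvement requires a hash that is computed faster than by enumerating its range. Concatenating small hashes does not help, since it leaves $\rho$ unchanged. To our knowledge, every family proved to reach excess $\epsilon$ takes time exponential in $1/\epsilon$.

Error-correcting codes give partitions with exponentially many cells and fast point location. The difficulty lies in the analysis. The cells of an efficient decoder have no usable description, and the collision probabilities to be estimated are far smaller than the decoder's error probability.

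Wang and Kong [23] meet a similar difficulty when they certify the attributions of an arbitrary neural network. They smooth over a ball, split the balls around two inputs into a shared part and a remainder, and bound the remainder by its volume alone. The same shared part appears in the analysis of a decoder. A collision needs a codeword in the overlap of two balls. Seen from either input, a random point of that overlap looks like ordinary noise, which the decoder corrects. Decoding errors therefore remove only a fraction of the overlap, however small the overlap is. Our contributions are as follows.

- We bound the collision probability of an arbitrary decoder from both sides. The bounds depend on the code and decoder only through the number of codewords and the error under smoothing noise.
- We construct a hash whose collision exponent follows the curve $\psi$ to accuracy $\eta$, in time $d\cdot\mathrm{poly}(1/\eta)$.
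- We deduce LSH families with excess $\epsilon$ and evaluation time $d\cdot\mathrm{poly}(1/\epsilon)$, for cosine similarity and for every $\ell_p$ with $0<p\le2$. This answers the question left by [3].

Section 2 discusses earlier work. Section 3 defines the hash and Section 4 certifies it. Section 5 compares it with earlier families, and Sections 6 and 7 give conclusions and limitations. Proofs are in Appendix A.

## 2 Related works

### 2.1 Locality-sensitive hashing

Hyperplane hashing [9] and stable projections [11] are fast, but their cosine and Euclidean exponents stay above the limits just described. Ball carving [2] reaches $1/c^2+o(1)$, and Nguyen [20] obtained $1/c^p+o(1)$ for $1<p<2$. O'Donnell, Wu and Zhou [21] proved the matching bound $\rho\ge1/c^p-o_d(1)$ whenever $q_2\ge2^{-o(d)}$.

Kennedy and Ward [17] accelerate the rotation in cross-polytope hashing, but still scan all cells. Laarhoven [18] compares other spherical codes. Locality-sensitive filters [5, 10] use product structure to list the many buckets assigned to a point, with subexponential overhead.

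### 2.2 Codes as hash functions

Hashing by decoding is an old idea. It appears with the Leech lattice in [2] and with binary codes in [13]. Chandrasekaran et al. [8] proved that random lattices attain $1/c^2+o(1)$ with exponential-time decoding, and asked for further structure that lowers the cost. Carrier [7] and Touitou and Halabi [22] proposed polar codes for near-collision and nearest-neighbor search. We know of no earlier proof that an efficient decoder attains the exponents above.

The curve $\psi$ also governs the extraction of common random bits from correlated sources [6, 12]. Polar codes are due to Arıkan [4], and their polynomial convergence to capacity was proved in [14, 15]. We use the quantitative form in [19].

### 2.3 Smoothing and overlap

From [23] we take the picture of two overlapping balls. Like [23], we treat the smoothed function as a black box. We do not use the bounds of that paper. The change of measure in our proof is a standard tool of information theory. Its link to the exponent $\psi$ goes back to the work of Ahlswede and Gács on hypercontractivity [1].

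## 3 Smoothed codewords and the decoding hash

We first map a point $x$ to $n$ independent random features $X=(X_1,\dots,X_n)$. There are two geometries.

- **Cosine.** For a unit vector $x\in\mathbb R^d$, let $X_i=\langle g_i,x\rangle$ with $g_i\sim\mathcal N(0,I_d)$. The similarity of $x$ and $y$ is $\alpha=\langle x,y\rangle$.
- **$\ell_p$ with $0<p\le2$.** For $x\in\mathbb R^d$, let $X_i=\sqrt2\cos(\langle\xi_i,x\rangle+b_i)$. Here $b_i$ is uniform on $[0,2\pi)$, and the entries of $\xi_i$ are independent with characteristic function $e^{-|t|^p}$. The similarity is $\alpha=\exp(-\|x-y\|_p^p)$. These are the random Fourier features of [24], which were applied to $\ell_p$ search in [10].

In both cases, the law $\mu$ of one feature is symmetric, has variance one, and does not depend on $x$. Let $Y$ be the feature vector of a second point $y$. The pairs $(X_i,Y_i)$ are independent and have a common law $P$. This law has correlation $\alpha$ and is invariant under $(s,t)\mapsto(-s,-t)$.

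Fix $0<\theta\le1/6$, and define the *smoothing law*

$$
\nu=\mathcal N(\theta,1)\quad\text{(cosine)},\qquad d\nu(s)=(1+\theta s)\,d\mu(s)\quad(\ell_p). \tag{2}
$$

It has mean $\theta$ and variance at most one. The *smoothed codeword* of $w\in\{\pm1\}^n$ is the coordinatewise product $w\odot Z$, where $Z\sim\nu^n$.

Let $\mathcal C\subseteq\{\pm1\}^n$ be a code, and let $D$ be any measurable map from feature vectors to $\mathcal C$. Put $\tau=\theta n-4\sqrt n$. The *decoding hash* is $h(x)=H(X)$, where

$$
H(z)=\begin{cases}(1,D(z))&\text{if }\langle D(z),z\rangle\ge\tau,\\ (0,\operatorname{sgn}z)&\text{otherwise.}\end{cases} \tag{3}
$$

All codewords have the same norm, so the test asks whether $D(z)$ lies in a certain Euclidean ball around $z$. If it does not, the hash returns the $n$ signs of the features. The *smoothing error* is

$$
\delta=\Pr[H(w\odot Z)\ne(1,w)],\qquad w\text{ uniform on }\mathcal C. \tag{4}
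$$

As usual for LSH, running times count real arithmetic operations, elementary functions and draws from one-dimensional laws at unit cost.

## 4 Certifying the collision probability of the decoding hash

### 4.1 One-coordinate reformulation

The argument is easiest to see for uniform smoothing. Let $B$ be a ball centered at the origin. Let $A\subseteq B$ be a decoding cell that omits at most a fraction $\delta$ of each concentric sphere in $B$. Let $u$ be a shift of fixed length and uniformly random direction, and let $V_\cap>0$ be the volume of $B\cap(B-u)$. In the notation of [23], $V_\cap=V_{\mathcal S}-V_U/2$. Then

$$
(1-2\delta)V_\cap\ \le\ \mathbb E\operatorname{vol}\bigl(A\cap(A-u)\bigr)\ \le\ V_\cap. \tag{5}
$$

To see this, draw $z$ uniformly from $B\cap(B-u)$. Both $z$ and $z+u$ have rotation-invariant laws on $B$, so each misses $A$ with probability at most $\delta$. The error in (5) is relative to $V_\cap$, so a constant $\delta$ suffices even when the overlap is exponentially small.

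Efficient decoders come with guarantees for independent noise. We therefore replace the ball by $\nu^n$, and describe the overlap one coordinate at a time. An *overlap law* is a probability law $Q\ll P$ whose two marginals both equal $\nu$. Its cost is measured by two scalars,

$$
\kappa=\mathbb E_Q\ln\frac{dQ}{dP},\qquad v=\operatorname{Var}_Q\Bigl(\ln\frac{dQ}{dP}\Bigr).
$$

For the upper bound, define

$$
\Lambda=\Pr\Bigl[\sum_iX_i\ge\tau,\ \sum_iY_i\ge\tau\Bigr],\qquad\sigma=\Pr[\operatorname{sgn}X_1=\operatorname{sgn}Y_1].
$$

The quantity $|\mathcal C|\Lambda$ is the expected number of codewords in the overlap of the balls around $X$ and $Y$.

**Theorem 1.** *For every code $\mathcal C$, decoder $D$ and overlap law $Q$ with finite $v$,*

$$
\Bigl(\frac34-2\delta\Bigr)|\mathcal C|\,e^{-n\kappa-2\sqrt{nv}}\ \le\ \Pr[h(x)=h(y)]\ \le\ |\mathcal C|\Lambda+\sigma^n. \tag{6}
$$

The next lemma bounds $n\kappa$ from above and $\ln(1/\Lambda)$ from below by the same leading term.

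**Lemma 1.** *In either geometry, if $\alpha>-1$, there is an overlap law with*

$$
\kappa\le\frac{\theta^2}{1+\alpha}+4\theta^4,\qquad v\le\frac{2\theta^2}{1+\alpha}.
$$

*Moreover,*

$$
\Lambda\le\exp\Bigl(-\frac{n\theta^2-8\theta\sqrt n}{1+\alpha}+n\theta^4\Bigr),\qquad\sigma\le\frac{1+\max\{\alpha,0\}}2.
$$

### 4.2 Collision bounds for efficiently decodable codes

Write $K=n\theta^2/2$. If $\ln|\mathcal C|$ is close to $K$, both sides of (6) have leading exponent $K-2K/(1+\alpha)=-K\psi(\alpha)$. For small $\theta$, the number $K$ is also close to the capacity of $n$ uses of the channel that smooths a codeword. It is therefore enough to decode efficiently near capacity, which polar codes do.

**Theorem 2.** *Fix $\alpha_0\in(-1,0]$. For every $\eta\in(0,1)$ there is $n=O(\eta^{-10})$ such that the following holds with $K=n^{9/10}/2$. In either geometry and in every dimension $d$, there is a random hash $h$ with $(n+1)$-bit values such that all $x,y$ of similarity $\alpha$ satisfy*

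$$
\begin{aligned}
\Pr[h(x)=h(y)]&\ge e^{-K(\psi(\alpha)+\eta)}&&\text{if }\alpha\ge\alpha_0,\\
\Pr[h(x)=h(y)]&\le e^{-K(\psi(\max\{\alpha,\alpha_0\})-\eta)}&&\text{for every }\alpha.
\end{aligned} \tag{7}
$$

*The hash is sampled in time $O(dn+n^3\log^2n)$, stored in $O(dn)$ numbers, and evaluated in worst-case time $O(dn+n\log n)$. The constants depend only on $\alpha_0$.*

We note four properties of this result.

1. One family satisfies (7) for all pairs. It does not depend on the data, and $n$ does not depend on $d$ or $p$.
2. The hash has exponentially many cells, as the lower bound of [3] requires. Once the features are computed, it locates a cell in time nearly linear in the length of the cell's name.
3. The decoder need not find the nearest codeword. A smoothing error of $1/4$ is enough.
4. Better codes can be substituted. Suppose a code family comes within $O(n^{1-1/m})$ bits of total capacity uniformly over the channels, with $m\ge2$. The same proof with $\theta^2=n^{-1/(2m)}$ then gives $n=O(\eta^{-2m})$.

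### 4.3 Alternative formulations in terms of the LSH exponent

Theorem 2 describes the whole collision curve. A user more often fixes the near and far thresholds and asks for the time needed to reach a given exponent, as in (1).

**Corollary 1.** *Let $0<\epsilon\le1/2$.*

*(i) Fix $-1<\alpha_2<\alpha_1\le1$. For near pairs of cosine similarity at least $\alpha_1$ and far pairs of cosine similarity at most $\alpha_2$, there is an LSH family with*

$$
\rho\le\frac{1-\alpha_1}{1+\alpha_1}\cdot\frac{1+\alpha_2}{1-\alpha_2}+\epsilon
$$

*and evaluation time $O\bigl((d+\log(1/\epsilon))\,\epsilon^{-10}\bigr)$. The constant depends only on $\alpha_2$.*

*(ii) Let $0<p\le2$, $r>0$ and $c>1$. For near pairs at $\ell_p$ distance at most $r$ and far pairs at distance at least $cr$, there is an LSH family on $\mathbb R^d$ with*

$$
\rho\le\frac1{c^p}+\epsilon
$$

*and evaluation time $O\bigl((d+\log(1/\epsilon))\,\epsilon^{-15}\bigr)$. The constant is absolute.*

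*Both families can be sampled in time $d\cdot\mathrm{poly}(1/\epsilon)$.*

## 5 Comparison with earlier families

The table lists the proved dependence of the evaluation time on the excess $\epsilon$. The thresholds are fixed, and factors depending on $d$ are omitted.

| Family | Geometry | Time for excess $\epsilon$ |
|---|---|---|
| Cross-polytope [3, 17] | cosine | $\exp(\tilde O(1/\epsilon))$ |
| Ball carving [2] | $\ell_2$ | $\exp(\tilde O(1/\epsilon^2))$ |
| Random lattices [8] | $\ell_2$ | $\exp(\mathrm{poly}(1/\epsilon))$ |
| Ball carving [20] | $\ell_p$, $1<p<2$ | $\exp(\mathrm{poly}(1/\epsilon))$ |
| Corollary 1(i) | cosine | $\tilde O(\epsilon^{-10})$ |
| Corollary 1(ii) | $\ell_p$, $0<p\le2$ | $\tilde O(\epsilon^{-15})$ |

In terms of (1), the earlier guarantees on the excess decay as a power of $1/\log T$. Ours decay as a power of $d/T$.

## 6 Conclusion

An overlap argument can certify a hash function. A decoder that handles smoothing noise keeps a constant share of the overlap between two inputs, and near capacity that overlap has the desired exponent. Random features followed by polar decoding therefore approach the cross-polytope exponent and the optimal $\ell_p$ exponents at polynomial cost.

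## 7 Limitations and broader impacts

The polynomial degrees are large and we report no experiments, so we do not claim a practical advantage over cross-polytope hashing. The results concern data-independent hashing.

The error in our logarithmic collision probability is $O(K^{8/9})$, whereas exhaustive search over $e^K$ cells achieves $O(\log K)$. Consequently, we do not improve the $N^{o(1)}$ factor in total query time when a hash evaluation may itself take time $N^{o(1)}$. Whether error $O(\log K)$ is possible in polynomial time remains open.

The work is theoretical, and its broader effects are those of similarity search in general.

## A Proofs

The proofs use the following published facts about polar codes. We identify $\mathbb F_2$ with $\{\pm1\}$ by $b\mapsto(-1)^b$.

Let $W$ be a binary-input memoryless symmetric channel with arbitrary output alphabet and capacity $I$ nats. Let $n$ be a power of two, and let $G_n$ be Arıkan's invertible $n\times n$ transform over $\mathbb F_2$. Draw $U$ uniformly from $\mathbb F_2^n$ and send $UG_n$ through $W$. Let $\pi_i$ be the conditional probability that $U_i=0$, given the channel outputs and $U_1,\dots,U_{i-1}$. The Bhattacharyya parameters are

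$$
\zeta_i=\mathbb E\bigl[2\sqrt{\pi_i(1-\pi_i)}\bigr].
$$

**Lemma 2** (Arıkan [4]; Mondelli, Hassani and Urbanke [19]).

*(a) For $J\subseteq\{1,\dots,n\}$, let $\mathcal C_J=\{uG_n:u_i=0\text{ for }i\notin J\}$. Given the channel likelihood ratios, successive cancellation returns a word of $\mathcal C_J$ in $O(n\log n)$ operations. For a uniformly chosen codeword, its error probability is at most $\sum_{i\in J}\zeta_i$. The same recursion computes $\pi_1,\dots,\pi_n$ from $U$ and the outputs in $O(n\log n)$ operations.*

*(b) There is a constant $C_0$, independent of $W$ and $n$, such that at least $nI/\ln2-C_0n^{4/5}$ indices satisfy $\zeta_i\le1/(16n)$.*

Part (a) is from [4]. Part (b) is the estimate established in the proof of Theorem 1 of [19], with the scaling exponent $4.714$ from Theorem 2 there. We have weakened $1-1/4.714$ to $4/5$.

### Proof of Theorem 1

For $w\in\mathcal C$, put $A_w=\{z:H(w\odot z)=(1,w)\}$. Since $P$ is invariant under simultaneous negation, $(w\odot X,w\odot Y)$ has the same law as $(X,Y)$. Hence

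$$
\Pr[H(X)=H(Y)=(1,w)]=P^n(A_w\times A_w). \tag{8}
$$

*Upper bound.* By (3), every $z\in A_w$ satisfies $\sum_iz_i\ge\tau$. Thus (8) is at most $\Lambda$ for each $w$. Any other collision requires $\operatorname{sgn}X=\operatorname{sgn}Y$, which has probability $\sigma^n$.

*Lower bound.* Put $\delta_w=1-\nu^n(A_w)$. By (4), the average of $\delta_w$ over $\mathcal C$ is $\delta$. Both marginals of $Q^n$ equal $\nu^n$, so a union bound gives

$$
Q^n(A_w\times A_w)\ge1-2\delta_w.
$$

Let $L=\ln(dQ^n/dP^n)$ and $L_0=n\kappa+2\sqrt{nv}$. Under $Q^n$, the variable $L$ has mean $n\kappa$ and variance $nv$. Chebyshev's inequality gives $Q^n(L>L_0)\le1/4$. On the set $\{L\le L_0\}$, the measure $P^n$ dominates $e^{-L_0}Q^n$. Therefore

$$
P^n(A_w\times A_w)\ge e^{-L_0}\,Q^n\bigl((A_w\times A_w)\cap\{L\le L_0\}\bigr)\ge e^{-L_0}\Bigl(\frac34-2\delta_w\Bigr).
$$

The events in (8) are disjoint, so summing over $w$ completes the proof. ∎

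### Proof of Lemma 1

Let $(S,S')\sim P$, and put

$$
\lambda=\frac{\theta}{1+\alpha},\qquad V=\lambda(S+S'),\qquad\kappa_0=\frac{\theta^2}{1+\alpha}.
$$

The variable $V$ is symmetric, and $\mathbb EV^2=2\lambda^2(1+\alpha)=2\kappa_0$.

*Cosine geometry.* Here $V$ is Gaussian, so $\mathbb Ee^V=e^{\kappa_0}$. Define $dQ/dP=e^{V-\kappa_0}$. This tilt preserves the covariance and shifts each mean by $\operatorname{Cov}(S,V)=\theta$. Both marginals of $Q$ are therefore $\nu$. Under $Q$, the variable $V$ has mean $2\kappa_0$ and variance $2\kappa_0$. Hence $\kappa=\kappa_0$ and $v=2\kappa_0$. The Gaussian sign formula gives

$$
2\sigma-1=\frac2\pi\arcsin\alpha\le\max\{\alpha,0\}.
$$

*The $\ell_p$ geometry.* Here $0<\alpha\le1$. Write $S=\sqrt2\cos\Theta$ and $S'=\sqrt2\cos(\Theta+\Delta)$, where $\Delta=\langle\xi_1,y-x\rangle$. The phase $\Theta$ is uniform modulo $2\pi$ and independent of $\Delta$. The variable $\Delta$ is symmetric, and $\mathbb Ee^{\mathrm im\Delta}=\alpha^{|m|^p}$ for every integer $m$. It follows that $\mathbb E[S'\mid S]=\alpha S$. Exchanging $x$ and $y$ gives $\mathbb E[S\mid S']=\alpha S'$.

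Since $|V|\le2\sqrt2\,\theta<1/2$, the formula $dQ/dP=1+V$ defines a probability law. Its first marginal has density

$$
\mathbb E[1+V\mid S]=1+\lambda(1+\alpha)S=1+\theta S
$$

with respect to $\mu$, and the second marginal is the same. Thus $Q$ is an overlap law. We also have $\mathbb EV^4\le8\theta^2\,\mathbb EV^2\le16\theta^4$.

For $|t|<1$,

$$
\frac{(1+t)\ln(1+t)+(1-t)\ln(1-t)}2=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}\in\Bigl[\frac{t^2}2,\ \frac{t^2}2+\frac{t^4}4\Bigr]. \tag{9}
$$

By the symmetry of $V$, this gives $\kappa=\mathbb E[(1+V)\ln(1+V)]\le\kappa_0+4\theta^4$. The inequality $t\ln^2t\le(t-1)^2$ for $t>0$ gives

$$
v\le\mathbb E[(1+V)\ln^2(1+V)]\le\mathbb EV^2=2\kappa_0.
$$

Since $\cosh t\le1+t^2/2+t^4/20$ for $|t|\le1$, we also obtain

$$
\mathbb Ee^V=\mathbb E\cosh V\le e^{\kappa_0+\theta^4}. \tag{10}
$$

Let $a_m$ be the Fourier coefficients of $t\mapsto\operatorname{sgn}\cos t$. They satisfy $a_0=0$ and $\sum_m|a_m|^2=1$, so

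$$
2\sigma-1=\sum_{m\ne0}|a_m|^2\alpha^{|m|^p}\le\alpha.
$$

*The bound on $\Lambda$.* Inequality (10) holds in both geometries. The event defining $\Lambda$ implies $\lambda\sum_i(X_i+Y_i)\ge2\lambda\tau$. By Markov's inequality,

$$
\Lambda\le e^{-2\lambda\tau}(\mathbb Ee^V)^n\le\exp\Bigl(-\frac{2n\theta^2-8\theta\sqrt n}{1+\alpha}+\frac{n\theta^2}{1+\alpha}+n\theta^4\Bigr).
$$

This is the stated bound. ∎

### Proof of Theorem 2

Let $n$ be a power of two that exceeds a sufficiently large constant depending on $\alpha_0$. Set $\theta=n^{-1/20}$. Then

$$
K=\frac{n\theta^2}2=\frac{n^{9/10}}2,\qquad n\theta^4=n^{4/5},\qquad\theta\sqrt n=n^{9/20}.
$$

All implied constants below depend only on $\alpha_0$.

*Step 1: capacity.* Let $W$ be the channel that maps $b\in\{\pm1\}$ to $bZ_1$, with $Z_1\sim\nu$. It is symmetric. Its likelihood ratio at output $s$ is $e^{2\theta s}$ in the cosine geometry and $(1+\theta s)/(1-\theta s)$ in the $\ell_p$ geometry. Let $\bar\nu$ be the average of $\nu$ and its reflection. Since $d\bar\nu/d\mu$ is even, the capacity is

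$$
I=\mathrm{KL}(\nu\|\bar\nu)=\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\bar\nu\|\mu).
$$

In the cosine geometry, $\mathrm{KL}(\nu\|\mu)=\theta^2/2$, and Jensen's inequality gives

$$
\mathrm{KL}(\bar\nu\|\mu)\le\ln\mathbb E_\mu\Bigl[\Bigl(\frac{d\bar\nu}{d\mu}\Bigr)^2\Bigr]=\ln\cosh(\theta^2)\le\frac{\theta^4}2.
$$

In the $\ell_p$ geometry, $\bar\nu=\mu$, and (9) gives $\mathrm{KL}(\nu\|\mu)\ge\theta^2/2$. In both cases, $nI\ge K-n^{4/5}/2$.

*Step 2: the code.* Put

$$
k=\Bigl\lfloor\frac{K-n^{4/5}/2}{\ln2}-C_0n^{4/5}\Bigr\rfloor,
$$

which is positive for large $n$. By Lemma 2(b), at least $k$ indices satisfy $\zeta_i\le1/(16n)$.

We select indices by simulation, as suggested in [4]. Each $\zeta_i$ is the mean of a variable in $[0,1]$. By Lemma 2(a), one simulation of cost $O(n\log n)$ gives a sample of all $n$ variables. Hoeffding's inequality and a union bound show that, with probability at least $15/16$, a total of $O(n^2\log n)$ simulations estimates every $\zeta_i$ to within $1/(32n)$.

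Let $J$ consist of the $k$ indices with the smallest estimates. In (3), use the code $\mathcal C=\mathcal C_J$ and its successive cancellation decoder. The set $J$ is part of the randomness of $h$ and is independent of the features. For every outcome,

$$
K-O(n^{4/5})\le\ln|\mathcal C|\le K. \tag{11}
$$

The stated sampling, storage and evaluation costs follow.

*Step 3: smoothing error.* When the estimates are accurate, every selected index has estimate at most $3/(32n)$, and hence $\zeta_i\le1/(8n)$. The decoding error is then at most $1/8$. Averaged over $J$, it is at most $1/8+1/16$.

If decoding succeeds on $w\odot Z$, the test in (3) fails only when $\sum_iZ_i<\theta n-4\sqrt n$. By Chebyshev's inequality, this event has probability at most $1/16$. Therefore $\mathbb E_J\,\delta\le1/4$.

*Step 4: lower bound.* Let $\alpha\ge\alpha_0$. The size of $\mathcal C$ does not depend on $J$, so we may average (6) over $J$. Lemma 1 and (11) give

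$$
\Pr[h(x)=h(y)]\ge\frac14\exp\Bigl(K-\frac{2K}{1+\alpha}-O(n^{4/5})\Bigr)\ge e^{-K\psi(\alpha)-O(n^{4/5})}. \tag{12}
$$

*Step 5: upper bound.* Put $\bar\alpha=\max\{\alpha,\alpha_0\}$. For large $n$ we have $n\theta^2>8\theta\sqrt n$, so the bound on $\Lambda$ in Lemma 1 increases with $\alpha$. If $\alpha=-1$, then $Y=-X$ and $\Lambda=\sigma=0$. Thus, for every $\alpha$,

$$
|\mathcal C|\Lambda\le e^{-K\psi(\bar\alpha)+O(n^{4/5})}.
$$

It remains to bound $\sigma^n$. If $\alpha\ge0$, then $K\le n/2$ gives

$$
\sigma^n\le e^{-n(1-\alpha)/2}\le e^{-K\psi(\alpha)}.
$$

If $\alpha<0$, then $\sigma^n\le e^{-n/2}\le e^{-K\psi(\bar\alpha)}$, provided $n$ is large enough that $\theta^2\psi(\alpha_0)\le1$. Theorem 1 now yields

$$
\Pr[h(x)=h(y)]\le e^{-K\psi(\bar\alpha)+O(n^{4/5})}. \tag{13}
$$

The error terms in (12) and (13) are $K\cdot O(n^{-1/10})$. Choose $n$ to be the least power of two above $C_1\eta^{-10}$, for a sufficiently large constant $C_1=C_1(\alpha_0)$. Both error terms are then at most $K\eta$, which proves (7). ∎

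### Proof of Corollary 1

(i) Apply Theorem 2 with $\alpha_0=\min\{\alpha_2,0\}$ and $\eta=\epsilon\min\{1,\psi(\alpha_2)\}/4$. Since $\psi$ is decreasing, we may take

$$
q_1=e^{-K(\psi(\alpha_1)+\eta)},\qquad q_2=e^{-K(\psi(\alpha_2)-\eta)}.
$$

Write $\rho_*=\psi(\alpha_1)/\psi(\alpha_2)$, which is less than one. Then

$$
\rho\le\frac{\rho_*+\epsilon/4}{1-\epsilon/4}\le\rho_*+\epsilon,
$$

and $n=O(\epsilon^{-10})$.

(ii) Rescale the space so that $(cr)^p=2\sqrt\epsilon$. Apply Theorem 2 with $\alpha_0=0$ and $\eta=\epsilon^{3/2}/6$, so that $n=O(\epsilon^{-15})$.

For $t\ge0$ we have $\psi(e^{-2t})=\tanh t$ and $t-t^3/3\le\tanh t\le t$. Near pairs therefore satisfy $\psi(\alpha)\le c^{-p}\sqrt\epsilon$. Far pairs satisfy $\psi(\alpha)\ge\tanh\sqrt\epsilon\ge\sqrt\epsilon\,(1-\epsilon/3)$. By (7),

$$
\rho\le\frac{c^{-p}+\epsilon/6}{1-\epsilon/2}\le c^{-p}+\epsilon,
$$

where the last step uses $c^{-p}\le1$ and $\epsilon\le1/2$. ∎
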